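# Short Recurrences and Singular Value Clustering for Krylov By-Product Preconditioners of Indefinite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fasano and Roma use $h$ Lanczos steps on a symmetric matrix $A$ to build a positive definite preconditioner $M$ such that $h-2$ singular values of $MA$ coincide. When the Lanczos matrix $T_h$ is indefinite, they diagonalize it instead of factorizing it. We determine, up to absolute constants, how many of these singular values are lost if $M$ must be generated by a recurrence with $q$ auxiliary vectors. We assume exact arithmetic and no breakdown, and we allow every positive definite $M$ that differs from the identity only on the first $h+1$ Lanczos vectors. Let $s_q$ be the least number of consecutive diagonal blocks into which $T_h$ can be cut, each having fewer than $q$ positive or fewer than $q$ negative eigenvalues. For every $A$, the largest attainable multiplicity of a singular value lies between $h+2-4s_q$ and $h+4-s_q/2000$. Hence, on a family of saddle point systems, a bounded loss requires $q=\Omega(h)$. For approximate clustering we determine the best worst-case radius within a factor of four, for fixed $q$ and a fixed bound on the condition number of the Lanczos matrix, as $h\to\infty$.

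## 1 Introduction

We consider preconditioners for a large symmetric indefinite matrix $A$ that are assembled from the output of a Krylov subspace method. They are useful when several related systems must be solved and $A$ is available only through matrix-vector products.

Our starting point is the class $M_h^\sharp(a,\delta,D)$ of Fasano and Roma [7], with $D=I_n$. After $h$ steps, it makes at least $h-3$ singular values of the preconditioned matrix equal to $1/\delta^2$, and at least $h-2$ when $a=0$. The construction has two cases. If the tridiagonal matrix $T_h$ is positive definite, its bidiagonal factorization suffices, so the preconditioner comes from the short recurrence of the Conjugate Gradient (CG) method. If $T_h$ is indefinite, all its eigenpairs are used, and each Ritz vector is a combination of all the Lanczos vectors. Remarks 2.1, 2.3 and 2.6 of [7] discuss the cost of the second case and the possibility of weakening this requirement.

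We ask how much of the clustering survives when a short recurrence is imposed in the indefinite case too. Theorem 2.4 answers this for each individual matrix. With $q$ auxiliary vectors, the unavoidable loss is, up to constants, the number of pieces into which $T_h$ must be cut so that each piece has fewer than $q$ eigenvalues of one of the two signs. Thus cutting $T_h$ and taking the absolute value of each piece is optimal up to constants. The lower bound on the loss allows the coefficients of the recurrence to depend on all of $A$. Its constant is large, so it describes growth with $h$ and says nothing for small $h$. Theorem 3.1 treats clustering within a tolerance.

Later work on by-product and limited memory preconditioners for indefinite systems [1, 9] establishes clustering of *eigenvalues*. For eigenvalues there is no such obstruction (see Remark 2.4). Upper bounds on the numerical off-diagonal ranks of matrix functions are given in [11, 12]. The exact rank of the change in a matrix square root under a semidefinite update is found in [2]. Our lower bound has to cover all low-rank symmetric perturbations of the squared Lanczos matrix, and it concerns the off-diagonal ranks of their square roots. It is similar in spirit to the Faber–Manteuffel theorem [6], which concerns recurrences for orthogonal bases. Rational functions modulo low rank also occur in that theory [3]. We know of no earlier lower bound that relates recurrence length to the number of clustered singular values.

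Section 2 defines the class of preconditioners and proves the bounds for exact clustering. Section 3 deals with approximate clustering, and Section 4 contains conclusions.

We write $[a,b]$ also for an interval of integers. The submatrix of $S$ with rows $\Omega$ and columns $\Omega'$ is $S[\Omega,\Omega']$, and $S_\Omega=S[\Omega,\Omega]$. Vectors are padded with zeros when needed. The *degree* of a nonzero vector is the index of its last nonzero entry. For symmetric $S$ we set $|S|=(S^2)^{1/2}$, and $S\succ0$ means positive definite.

## 2 Preconditioners generated by short recurrences

We first describe the class, then prove three lemmas on tridiagonal matrices, and finally derive the clustering bounds.

**Assumption 2.1** *The matrix $A\in\mathbb R^{n\times n}$ is symmetric, and the Lanczos process started at $u_1$ does not break down before step $n$. Thus it defines orthonormal vectors $u_1,\dots,u_n$ such that, with $R_k=(u_1\cdots u_k)$, each $T_k=R_k^TAR_k$ is tridiagonal and irreducible. Only $h$ steps are performed, where $1\le h\le n-1$.*

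We consider all preconditioners
$$
M=I_n-R_{h+1}R_{h+1}^T+R_{h+1}CR_{h+1}^T,\qquad C\succ0. \tag{2.1}
$$
They include every positive definite $M_h^\sharp(a,\delta,I_n)$.

**Remark 2.1** If the process stops at a step $n'$ with $h<n'<n$, the range of $R_{n'}$ is invariant under $A$ and $M$, and $M$ is the identity on its orthogonal complement. Our results then apply to the restrictions of $A$ and $M$ to that range. The other singular values are unaffected by $M$.

The *quasiseparable rank* [5] of a symmetric $N\times N$ matrix is
$$
\operatorname{qs}(S)=\max_k\ \operatorname{rank}S\big[[1,k],[k+1,N]\big].
$$
It is at most $1$ for tridiagonal $S$, and it never exceeds $\operatorname{rank}S$. Block multiplication shows that it is subadditive under sums and under products of commuting symmetric matrices. Block inversion gives $\operatorname{qs}(S^{-1})=\operatorname{qs}(S)$ for $S\succ0$.

**Remark 2.2** The quantity $\operatorname{qs}(C)$ is the number of auxiliary vectors needed to generate (2.1). Write $C=UU^T$ with $U$ upper triangular, and let $p_k$ be the columns of $R_{h+1}U$. The last term in (2.1) is then $\sum_k p_kp_k^T$. We have $\operatorname{qs}(C)\le q$ if and only if there is a recurrence
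$$
p_k=\gamma_ku_k+Z_{k-1}c_k,\qquad Z_k=Z_{k-1}B_k+u_kg_k^T,\qquad Z_0=0, \tag{2.2}
$$
with $Z_k\in\mathbb R^{n\times q}$. To see this, note that the block $U[[1,k],[k+1,h+1]]$ has the same rank as the corresponding block of $C$. Under (2.2) its columns lie in the range of $R_k^TZ_k$. Conversely, take $Z_k=R_kG_k$, where the $q$ columns of $G_k$ span the range of that block. The columns of $G_k$ with their last entries deleted lie in the range of $G_{k-1}$, which gives (2.2). The CG directions correspond to $q=1$.

Let $T$ be an irreducible symmetric tridiagonal $N\times N$ matrix. For an interval $\Omega\subseteq[1,N]$ define
$$
\iota(\Omega)=\min\{\text{number of positive eigenvalues of }T_\Omega,\ \text{number of negative eigenvalues of }T_\Omega\}.
$$
For $q\ge1$, let $s_q(T)$ be the least number of intervals in a partition of $[1,N]$ with $\iota(\Omega)<q$ on every interval. By interlacing, $\iota$ is monotone under inclusion. In particular $s_q(T_h)\le s_q(T_{h+1})$. We also recall that every $T_\Omega$ has simple eigenvalues, and that $T$ raises any degree smaller than $N$ by exactly one.

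The first lemma shows that a quasiseparable matrix which commutes with $T$ on enough vectors is locally a rational function of $T$, up to low rank. The rank bound does not depend on the length of the interval. The proof adapts Schur's use of formal series for commuting operators [14] and the classical argument for Kronecker's theorem on Hankel matrices of finite rank.

**Lemma 2.1** *Let $p\ge1$ and $m=16p+2$. Let $K$ be symmetric with $\operatorname{qs}(K)\le p$, and let $V\subseteq\mathbb R^N$ be a subspace such that*
$$
KT^jv=T^jKv\qquad(v\in V,\ 0\le j\le m).
$$
*Let $\Omega=[a,b]\subseteq[1,N]$, with $a>m$ and $b\ge a+m+p$. Suppose that every index in $\Omega$ is the degree of a vector in $V$. Then there are real polynomials $\alpha$ and $\beta\ne0$, of degrees at most $3p$ and $2p$ respectively, such that*
$$
\operatorname{rank}\big(\beta(T_\Omega)K_\Omega-\alpha(T_\Omega)\big)\le12p+1. \tag{2.3}
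$$

**Proof:** *Step 1: a formal series.* Extend $T$ to an irreducible symmetric tridiagonal matrix $\hat T$ indexed by $\mathbb Z$. The matrices with finitely many nonzero subdiagonals form an algebra. It acts on the sequences that vanish at all sufficiently large indices, and all sums involved are finite.

The matrix $\hat T$ is invertible in this algebra: factor out its subdiagonal and use a Neumann series. For each $j\in\mathbb Z$, the entries $(\hat T^j)_{il}$ vanish for $i-l>j$ and are nonzero for $i-l=j$. Hence every formal series $f(t)=\sum_{j\le e}f_jt^j$ defines a matrix $f(\hat T)$ that commutes with $\hat T$. If $f_e\neq0$, then
$$
f(\hat T)_{il}=0\quad(i-l>e),\qquad f(\hat T)_{il}\ne0\quad(i-l=e). \tag{2.4}
$$

Choose vectors in $V$ of degrees $a,\dots,a+p$. Since $\operatorname{qs}(K)\le p$, some nontrivial combination $v$ of them has $Kv$ supported in $[1,a+p]$. The degree $k$ of $v$ lies in $[a,a+p]$, and $\hat T^jv$ has degree $k+j$ for every $j\in\mathbb Z$. Successive elimination of last entries gives a series $f$, with exponents at most $p$, such that
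$$
Fv=Kv,\qquad F=f(\hat T).
$$

Let $W=[a+2p+1,a+m]$, and let $x$ be supported in $W$. By the same elimination, there is a polynomial $g$ of degree at most $m$ such that $g(T)v=x+y$, with $y$ supported in $[1,a+p]$.

For any $z$ supported in $[1,a+p]$, the vectors $g(T)z$ and $g(\hat T)z$ agree at all indices greater than $m$. Here we use $a+p+m\le N$. Thus $g(\hat T)v=x+\hat y$, where $\hat y$ vanishes beyond $a+p$. Consequently $F\hat y$ vanishes on $W$. On the coordinates in $W$ we obtain
$$
Fx=Fg(\hat T)v=g(\hat T)Kv=g(T)Kv=Kg(T)v=Kx+Ky.
$$
Therefore
$$
\operatorname{range}(F_W-K_W)\subseteq\mathcal L:=\operatorname{range}K\big[W,[1,a+2p]\big],\qquad\dim\mathcal L\le p. \tag{2.5}
$$

*Step 2: a rational function.* By (2.5) and the symmetry of $K$, the matrix $F_W-F_W^T$ has rank at most $2p$. Put $c=a+4p+1$. Row $c$ of $\hat T^j$ is supported in $W$ for $0\le j\le2p$. Hence there is a polynomial $\beta\ne0$ of degree at most $2p$ such that row $c$ of $\beta(\hat T)(F-F^T)$ vanishes on the columns $W$.

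Write $\beta f=\alpha+\varphi$, where $\alpha$ is a polynomial of degree at most $3p$ and $\varphi$ contains only negative powers. Since $\alpha(\hat T)$ and $\beta(\hat T)$ are symmetric,
$$
\beta(\hat T)(F-F^T)=\varphi(\hat T)-\varphi(\hat T)^T.
$$
If $\varphi\ne0$ has leading exponent $-e$, the entry $(c,c+e)$ of this matrix is nonzero by (2.4). So $c+e>a+m$. Whether or not $\varphi=0$, it follows that
$$
(\beta(\hat T)F)_{il}=\alpha(\hat T)_{il}\qquad(i\ge c,\ l\le a+m). \tag{2.6}
$$

Set $E=\beta(T)K-\alpha(T)$ and $W'=[a+5p+1,a+m-3p]$. The rows of $\alpha(T)$ and $\beta(T)$ indexed by $W'$ are supported in $W$, and they agree with those of $\alpha(\hat T)$ and $\beta(\hat T)$. With $B=\beta(T)[W',W]$, relation (2.6) gives
$$
E[W',W]=B(K_W-F_W),\qquad E[W',W^c]=B\,K[W,W^c].
$$
The columns of $E[W',:]$ with index at most $a+m$ thus lie in $B\mathcal L$. The remaining columns have rank at most $p$. Hence
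$$
\operatorname{rank}E[W',:]\le2p. \tag{2.7}
$$

*Step 3: continuation along $\Omega$.* Let $J=[a+5p+1,b-3p]$. The rows of $\alpha(T)$ and $\beta(T)$ indexed by $J$ are supported in $\Omega$. So
$$
E[J,\Omega^c]=\beta(T)[J,\Omega]\,K[\Omega,\Omega^c]
$$
has rank at most $2p$. By (2.7), the subspace $V'=\{v\in V:Ev\text{ vanishes on }W'\}$ has codimension at most $2p$ in $V$.

Let $J'=[a+5p+1,l-1]$ be the longest initial segment of $J$ on which $Ev$ vanishes for all $v\in V'$. It contains $W'$, so $|J'|\ge8p+2$. The hypothesis on degrees implies that every vector is the sum of a vector in $V$ and a vector supported in $\Omega^c$. Consequently
$$
\operatorname{rank}E[J',:]\le2p+2p=4p. \tag{2.8}
$$

Suppose $J'\ne J$. Then some $v\in V'$ gives a vector $w=Ev$ that vanishes on $J'$ and has $w_l\ne0$. For $1\le j\le4p+1$, the vector $T^jw=ET^jv$ belongs to the range of $E$. At an index $i\in[l-4p-1,l-1]$ its entry is zero if $i+j<l$, and nonzero if $i+j=l$. These $4p+1$ vectors are therefore independent on $J'$, contrary to (2.8).

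Thus $J'=J$. The rows of $\beta(T_\Omega)K_\Omega-\alpha(T_\Omega)$ indexed by $J$ form the matrix $E[J,\Omega]$, whose rank is at most $4p$. There are $8p+1$ other rows, which proves (2.3). $\square$

We now bring in positive definiteness. Let $P\succ0$ be $N\times N$ with $\operatorname{qs}(P)\le q$, where $q\ge1$, and set
$$
X=P^2-T^2,\qquad G=P-T,\qquad K=G^2,\qquad p=2q+2,\qquad m=16p+2.
$$
Both $X$ and $K$ have quasiseparable rank at most $p$. Direct multiplication gives
$$
X=PG+GT=GP+TG,\qquad KT-TK=GX-XG. \tag{2.9}
$$
For $\ell\ge1$ define
$$
V_\ell=\{v:\ XT^jv=XGT^jv=0\ \text{ for }0\le j<\ell\}.
$$
By (2.9), $KT^jv=T^jKv$ for all $v\in V_m$ and $0\le j\le m$.

**Lemma 2.2** *If $\Omega=[a,b]$, $a>m$, and every index in $\Omega$ is the degree of a vector in $V_m$, then $\iota(\Omega)\le32p$.*

**Proof:** We may assume $|\Omega|>64p$. Then Lemma 2.1 applies with $V=V_m$. Transposing the matrix in (2.3), we find a subspace $\mathcal N\subseteq\mathbb R^\Omega$ of codimension at most $12p+1$ such that
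$$
K_\Omega\,\beta(T_\Omega)y=\alpha(T_\Omega)y\qquad(y\in\mathcal N). \tag{2.10}
$$

Every vector supported in $\Omega$ is the sum of a vector in $V_m\subseteq\ker X$ and a vector supported in $[1,a-1]$. Hence $\operatorname{rank}X_\Omega\le\operatorname{qs}(X)\le p$.

Let $\mathcal Z$ consist of the vectors $z\in\mathbb R^\Omega$ such that $X_\Omega z=0$ and both $Pz$ and $Tz$ are supported in $\Omega$. Its codimension is at most $p+2q+2=2p$. For $z\in\mathcal Z$, the vector $Gz$ is supported in $\Omega$, so (2.9) gives
$$
0=(Gz)^TXz=(Gz)^TP(Gz)+z^TKTz.
$$
We thus have two sign conditions:
$$
z^TK_\Omega z=\|Gz\|^2\ge0\quad(z\in\mathbb R^\Omega),\qquad z^TK_\Omega T_\Omega z\le0\quad(z\in\mathcal Z). \tag{2.11}
$$

Suppose first that $\alpha=0$. The kernel of $\beta(T_\Omega)$ has dimension at most $2p$, so (2.3) gives $\operatorname{rank}K_\Omega\le14p+1$. For $0\ne z\in\ker K_\Omega$ we have $Gz=0$, whence $z^TTz=z^TPz>0$. Thus $T_\Omega$ has at most $14p+1$ negative eigenvalues.

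Suppose now that $\alpha\ne0$, and put $\psi=\alpha\beta$. For $y\in\mathcal N$ and $z=\beta(T_\Omega)y$, relation (2.10) yields
$$
z^TK_\Omega z=y^T\psi(T_\Omega)y,\qquad z^TK_\Omega T_\Omega z=y^TT_\Omega\psi(T_\Omega)y.
$$
We count the positive eigenvalues $\theta$ of $T_\Omega$ according to the sign of $\psi(\theta)$.

- At most $5p$ have $\psi(\theta)=0$.
- The eigenvectors with $\psi(\theta)<0$ span a space that meets $\mathcal N$ trivially, by the first condition in (2.11). There are at most $12p+1$ of them.
- The eigenvectors with $\theta>0$ and $\psi(\theta)>0$ span a space that meets $\{y\in\mathcal N:\beta(T_\Omega)y\in\mathcal Z\}$ trivially, by the second condition. There are at most $14p+1$ of them.

The total is at most $31p+2\le32p$. $\square$

**Lemma 2.3** *If $P\succ0$, $\operatorname{qs}(P)\le q$ with $q\geq1$, and $r=\operatorname{rank}(P^2-T^2)$, then*
$$
s_q(T)\le2000\,(r+1).
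$$

**Proof:** Call an index *missing* for a subspace if it is not the degree of any of its vectors. The number of missing indices equals the codimension. For $V_\ell$ this is at most $2\ell r$.

Partition $[1,N]$ from left to right into maximal intervals $\Omega_1,\dots,\Omega_s$ with $\iota(\Omega_j)<q$. Then $s\ge s_q(T)$. For $j<s$, adding the next index to $\Omega_j$ gives an interval $\Omega_j'$ with $\iota(\Omega_j')\ge q$.

Let $\Gamma_1,\Gamma_2,\dots$ be the unions of successive complete groups of $387$ intervals. In each group, take the first, fourth, seventh, and so on, of the enlarged intervals $\Omega_j'$. These $129$ intervals lie in the group and are disjoint and nonadjacent. The principal submatrix on their union is a direct sum, so interlacing gives
$$
\iota(\Gamma_i)\ge129q>32p,\qquad|\Gamma_i|\ge\ell:=258q.
$$
Also $m=32q+34\le66q<\ell$. By Lemma 2.2, each $\Gamma_{2i}$ contains an index $k_i$ that is missing for $V_m$.

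For $0\le j<\ell$, the index $k_i-j$ is missing for $V_{m+\ell}$. Indeed, if $v\in V_{m+\ell}$ had that degree, then $T^jv\in V_m$ would have degree $k_i$. These $\ell$ indices lie in $\Gamma_{2i-1}\cup\Gamma_{2i}$, so different values of $i$ give disjoint sets. Therefore
$$
\lfloor s/774\rfloor\,\ell\le2(m+\ell)r\le648\,qr,
$$
which gives $s\le1944r+773$. $\square$

**Theorem 2.4** *Suppose that Assumption 2.1 holds. Let $q\ge1$ and $s_q=s_q(T_h)$. Then:*

*a) for every preconditioner (2.1) with $\operatorname{qs}(C)\le q$, every positive singular value of $MA$ has multiplicity at most*
$$
h+4-\frac{s_q}{2000};
$$

*b) there is a preconditioner (2.1) with $\operatorname{qs}(C)\le q$, where $C$ depends only on $T_h$ and $q$, such that at least*
$$
h+2-4s_q
$$
*singular values of $MA$ equal $1$.*

**Proof:** For a), let $\sigma>0$, $N=h+1$ and $P=\sigma C^{-1}$. The multiplicity of $\sigma$ is the nullity of $MA^2M-\sigma^2I_n$, hence of $A^2-\sigma^2M^{-2}$. In the Lanczos basis the latter matrix is
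$$
Y=T_n^2-\operatorname{diag}(P^2,\sigma^2I_{n-N}).
$$
For $i>N$, row $i$ of $Y$ is supported in $[i-2,i+2]$, and $Y_{i,i-2}\ne0$.

Let $Yx=0$ and $x_{n-1}=x_n=0$. Rows $n,n-1,\dots,N+1$ show in turn that $x$ is supported in $[1,N-2]$. For such a vector $T_n^2x=T_N^2x$, so $x\in\ker(P^2-T_N^2)$. It follows that
$$
\dim\ker Y\le2+N-\operatorname{rank}(P^2-T_N^2).
$$
Lemma 2.3 and $s_q(T_N)\ge s_q$ now give a).

For b), take a partition of $[1,h]$ into $s_q$ intervals with $\iota(\Omega)<q$, and write $T=T_h$. Add a number $\eta$ to the last diagonal entry of each block $T_\Omega$ to obtain a nonsingular block $T'_\Omega$. Choose $\eta\ge0$ if $T_\Omega$ has fewer than $q$ negative eigenvalues, and $\eta\le0$ otherwise. This is possible because the determinant is affine in $\eta$, and two consecutive leading minors of an irreducible tridiagonal matrix cannot both vanish.

The block $T'_\Omega$ still has fewer than $q$ eigenvalues of one sign. So $|T'_\Omega|$ differs from $T'_\Omega$ or from $-T'_\Omega$ by a matrix of rank at most $q-1$, and $\operatorname{qs}(|T'_\Omega|)\le q$. Set
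$$
T'=\bigoplus_\Omega T'_\Omega,\qquad C=\operatorname{diag}(|T'|^{-1},1).
$$
Then $C\succ0$ and $\operatorname{qs}(C)\le q$.

Let $x\in\mathbb R^h$ vanish at $h-1$ and $h$, and at $c-1,c,c+1,c+2$ for each right endpoint $c<h$ of the partition. Indices outside $[1,h]$ are ignored. Both $x$ and $T_nx$ are supported in $[1,h-1]$ and vanish at every such $c$ and $c+1$. On vectors with these properties $T_n$ and $T'$ agree. Hence $T_n^2x=T'^2x$, that is,
$$
R_hx\in\ker(A^2-M^{-2}).
$$
These vectors form a space of dimension at least $h-2-4(s_q-1)$. $\square$

For definite $T_h$ we have $s_1=1$, and item b) returns the count $h-2$ of [7]. The same count holds whenever $A$ has fewer than $q$ negative eigenvalues. An example is a KKT matrix with a positive definite Hessian and fewer than $q$ constraints. The next result describes the opposite situation.

**Corollary 2.5** *Let*
$$
A=\begin{pmatrix}\gamma_1I&B\\B^T&-\gamma_2I\end{pmatrix},\qquad\gamma_1,\gamma_2\ge0,
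$$
*and let $u_1$ be supported in the first block. Suppose that Assumption 2.1 holds, if necessary after the restriction in Remark 2.1. Then, whatever $B$ is, the largest multiplicity $\nu_q$ of a positive singular value attainable in (2.1) with $\operatorname{qs}(C)\le q$ satisfies*
$$
h+2-4\left\lceil\frac h{2q-1}\right\rceil\ \le\ \nu_q\ \le\ h+4-\frac1{2000}\left\lceil\frac h{2q-1}\right\rceil.
$$
*In particular, for $c\ge0$, making $h-c$ singular values equal to a positive number requires $q\ge h/(4000(c+4))$.*

**Proof:** The Lanczos vectors alternate between the two blocks, so the diagonal of $T_h$ alternates between $\gamma_1$ and $-\gamma_2$. Ordering the indices of an interval $\Omega$ by parity puts $T_\Omega$ in the same form as $A$. Its off-diagonal block is bidiagonal, of rank $\lfloor|\Omega|/2\rfloor$.

Each positive singular value $\sigma$ of that block gives a $2\times2$ direct summand of $T_\Omega$ with determinant $-\gamma_1\gamma_2-\sigma^2<0$. Thus $\iota(\Omega)=\lfloor|\Omega|/2\rfloor$, and $s_q=\lceil h/(2q-1)\rceil$. Apply Theorem 2.4. $\square$

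**Remark 2.3** For nonsingular $T_h$, the recurrence length of $M_h^\sharp(0,\delta,I_n)$ itself can be found to within one. Let $k=\iota([1,h])$. The argument for item b) gives $\operatorname{qs}(|T_h|^{-1})\le k+1$.

For the reverse bound, let $\Pi$ be the spectral projector of $T_h$ for its negative eigenvalues. A nonzero vector supported in $[1,k]$ equals $g(T_h)e_1$ with $\deg g<k$. It therefore lies neither in the range nor in the kernel of $\Pi$. So, if $x$ and $\Pi x$ are both supported in $[1,k]$, then $\Pi x=x-\Pi x=0$. This gives $\operatorname{qs}(\Pi)\ge k$. Since $I_h-2\Pi=|T_h|^{-1}T_h$, we obtain $\operatorname{qs}(|T_h|^{-1})\ge k-1$.

In Corollary 2.5 the preconditioner of [7] thus uses about $h/2$ auxiliary vectors. This can be reduced by at most a constant factor if its singular value count is to be kept.

**Remark 2.4** Eigenvalues behave differently. Factor a nonsingular $T_h$ as $LBL^T$, with pivots of size one or two and no interchanges. Following [8] (see also [1]), put $P=L|B|L^T$. Then $\operatorname{qs}(P)\le2$ and $(P^{-1}T_h)^2=I_h$. With $C=\operatorname{diag}(P^{-1},1)$, every eigenvector $x$ of $P^{-1}T_h$ with $x_h=0$ gives an eigenvector $R_hx$ of $MA$. Hence two auxiliary vectors suffice to place $h-2$ eigenvalues in $\{-1,+1\}$.

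## 3 Clustering within a tolerance

Theorem 2.4 concerns exact multiplicities. We now let the singular values lie in an interval $[1-\varepsilon,1+\varepsilon]$. In the Lanczos basis, $MA$ differs by a matrix of rank at most two from the direct sum of $CT_{h+1}$ and the trailing block of $T_n$. The numbers of singular values of these two matrices in any interval differ by at most four. It is therefore enough to study $CT_{h+1}$.

For $\kappa>1$ put
$$
k=\frac{\kappa-1}{\kappa+1},\qquad\mu(k)=\frac\pi2\,\frac{\mathbf K(\sqrt{1-k^2})}{\mathbf K(k)},\qquad\tau=e^{-2\mu(k)},
$$
where $\mathbf K$ is the complete elliptic integral of the first kind. Landen's transformation gives $\ln(1/\tau)=\pi^2/\mu(1/\kappa)$, which is asymptotic to $\pi^2/\ln(4\kappa)$ as $\kappa\to\infty$.

We use two published results. The first is Zolotarev's approximation (see [4, Corollary 3.2 and the proof of Theorem 3.3]). For each $d\ge0$ there is a function
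$$
r_d(x)=c_0\prod_{j=1}^d\frac{x+c_{2j}}{x+c_{2j-1}},
$$
with positive constants and distinct poles, such that
$$
|1-t\,r_d(t^2)|\le4\tau^{d+1/2}\qquad(1\le t\le\kappa). \tag{3.1}
$$

The second is due to Štampach and Šťovíček [15, Section 6], and we state it with a different normalization. The Hankel operator on $\ell^2$ with entries
$$
\mathcal H_{jl}=\frac{2k^{j+l+1}}{\pi}\int_0^1t^{2(j+l)}\sqrt{\frac{1-t^2}{1-k^2t^2}}\,dt,\qquad j,l\ge0, \tag{3.2}
$$
has the decreasing sequence of eigenvalues
$$
\sigma_j=\frac{2\tau^{j+1/2}}{1+\tau^{2j+1}},\qquad j\ge0. \tag{3.3}
$$
In the proof below these numbers appear as canonical correlations between past and future, in the sense of [10]. An equivalent spectrum was found for a chain of oscillators in [13].

**Theorem 3.1** *Fix $\kappa>1$ and $q\ge1$, and let $d=\lfloor q/2\rfloor$.*

*a) If $T$ is symmetric tridiagonal with condition number at most $\kappa$, there is $C\succ0$ with $\operatorname{qs}(C)\le q$ such that all singular values of $CT$ are within $4\tau^{d+1/2}$ of $1$.*

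*b) Let $T_N$ be the $N\times N$ tridiagonal matrix with diagonal entries $(-1)^i(1-k)$ and off-diagonal entries $\sqrt k$. Its condition number is at most $\kappa$. Let $0\le\varepsilon<1$. Suppose that, along a sequence $N\to\infty$, there are $C_N\succ0$ with $\operatorname{qs}(C_N)\le q$ such that all but $o(N)$ singular values of $C_NT_N$ lie in $[1-\varepsilon,1+\varepsilon]$. Then*
$$
\varepsilon\ge\frac{2\tau^{d+1/2}}{1+\tau^{2d+1}}.
$$

**Proof:** Item a) is the standard rational construction, as in [11]. Scale $T$ so that its singular values lie in $[1,\kappa]$, and take $C=r_d(T^2)$. Each of the $d$ partial fractions has quasiseparable rank at most two, and (3.1) applies.

For b), the diagonal and off-diagonal parts of $T_N$ anticommute. Hence $T_N^2=(1-k)^2I_N+kJ_N^2$, where $J_N$ is the adjacency matrix of a path. The singular values of $T_N$ therefore lie in $[1-k,1+k]$.

*Step 1: removing the exceptional singular values.* Put $P_N=(1-\varepsilon^2)C_N^{-1}$. All but $o(N)$ eigenvalues of $|T_N|^{-1}P_N^2|T_N|^{-1}$ lie in $[(1-\varepsilon)^2,(1+\varepsilon)^2]$. Replacing the others by $1$ gives a matrix $Q_N\succ0$ such that
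$$
\operatorname{rank}(P_N^2-Q_N^2)=o(N),\qquad(1-\varepsilon)^2T_N^2\preceq Q_N^2\preceq(1+\varepsilon)^2T_N^2.
$$
The square root is operator monotone, so
$$
(1-\varepsilon)|T_N|\preceq Q_N\preceq(1+\varepsilon)|T_N|. \tag{3.4}
$$
In particular $\|Q_N\|\le4$.

For $\lambda>0$ let $\phi_\lambda(x)=\lambda x/(\lambda+x)$. Then
$$
\phi_\lambda(P_N)=\lambda I_N-\lambda^2(P_N+\lambda I_N)^{-1}
$$
has quasiseparable rank at most $q$. On $[0,\infty)$, the function $\phi_\lambda$ is a uniform limit of polynomials in $(1+x^2)^{-1}$. For each such polynomial, the difference between its values at $P_N$ and at $Q_N$ has bounded norm and rank $o(N)$. Thus, in the Frobenius norm,
$$
\|\phi_\lambda(P_N)-\phi_\lambda(Q_N)\|_F=o(\sqrt N).
$$
Also $\|\phi_\lambda(Q_N)-Q_N\|\le16/\lambda$. Letting $\lambda$ grow slowly enough with $N$, we obtain symmetric matrices $H_N$ with
$$
\operatorname{qs}(H_N)\le q,\qquad\|H_N-Q_N\|_F^2=o(N). \tag{3.5}
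$$

*Step 2: passing to a fixed window.* Let $\hat T$ be the doubly infinite periodic extension of $T_N$, acting on $\ell^2(\mathbb Z)$, and let $S=|\hat T|$. Fix $L$. The middle third of $[1,N]$ contains $N/(6L)-O(1)$ disjoint windows $[c-L+1,c+L]$ with $c$ even. By (3.5), we can choose one such window $W$ for each $N$ so that $(H_N-Q_N)_W\to0$.

Uniform polynomial approximation of $|t|$ shows that $|T_N|_W\to S_{[-L+1,L]}$. By (3.4), a subsequence of $(H_N)_W$ converges to a symmetric matrix $H$, indexed by $[-L+1,L]$. It satisfies $\operatorname{qs}(H)\le q$ and
$$
|y^THx-y^TSx|\le\varepsilon\,(x^TSx)^{1/2}(y^TSy)^{1/2} \tag{3.6}
$$
for all $x,y$ supported in $[-L+1,L]$.

*Step 3: test vectors.* The operator $S$ acts separately on the indices $i=2j+1$ and $i=2j+2$. On each of these sets, after the sign change $(-1)^j$, it is convolution with symbol $|1-k\zeta|$, $|\zeta|=1$.

Put $w(\zeta)=(1-k\zeta)^{1/2}$, and identify sequences with their Fourier series. Each of the families
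$$
x_j=\frac{\zeta^j}{w(\zeta)}\quad(j\ge0),\qquad y_l=\frac{\zeta^{-l-1}}{w(1/\zeta)}\quad(l\ge0)
$$
is orthonormal in the inner product defined by $S$. The first is supported in $i\ge1$ and the second in $i\le0$. Contracting the unit circle onto the cut $[0,k]$ gives
$$
y_l^TSx_j=\frac1{2\pi\mathrm i}\oint\zeta^{j+l}\frac{w(1/\zeta)}{w(\zeta)}\,d\zeta
=-\frac1\pi\int_0^k\xi^{j+l}\sqrt{\frac{k-\xi}{\xi(1-k\xi)}}\,d\xi=-\mathcal H_{jl},
$$
where the last equality uses $\xi=kt^2$.

On both index sets, combine these vectors using the first $d+1$ orthonormal eigenvectors of $\mathcal H$ as coefficients. We obtain matrices $\Phi$ and $\Psi$, each with $2d+2$ columns in $\ell^2(\mathbb Z)$, supported in $i\ge1$ and $i\le0$ respectively. By (3.3),
$$
\Phi^TS\Phi=\Psi^TS\Psi=I_{2d+2},\qquad\sigma_{\min}(\Psi^TS\Phi)=\sigma_d.
$$

Let $\Phi_L$ and $\Psi_L$ be their truncations to $[-L+1,L]$. The matrix $\Psi_L^TH\Phi_L$ has rank at most $q<2d+2$, so it is singular. Hence (3.6) implies
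$$
\sigma_{\min}(\Psi_L^TS\Phi_L)\le\varepsilon\,\|S^{1/2}\Phi_L\|\,\|S^{1/2}\Psi_L\|.
$$
Letting $L\to\infty$ gives $\sigma_d\le\varepsilon$. $\square$

**Remark 3.1** The ratio of the two bounds is $2(1+\tau^{2d+1})<4$, for all $\kappa$ and $q$. For fixed $\kappa$, the least $q$ that achieves tolerance $\varepsilon$ for all sizes is therefore asymptotic to $2\ln(1/\varepsilon)/\ln(1/\tau)$ as $\varepsilon\to0$. Allowing $o(N)$ outliers does not change this. The matrices in item b) are genuine Lanczos matrices: take $A=T_n$ and $u_1=e_1$.

## 4 Conclusions

The distinction between definite and indefinite Lanczos matrices in [7] is intrinsic to the clustering of singular values. In the class (2.1), the loss caused by a recurrence with $q$ auxiliary vectors is determined, up to absolute constants, by the inertia of the diagonal blocks of $T_h$. For the saddle point systems of Corollary 2.5, keeping all but a bounded number of the $h$ singular values requires $q$ proportional to $h$. If a tolerance is allowed and the condition number of the Lanczos matrix is bounded, a number of vectors logarithmic in the reciprocal of the tolerance is sufficient, and in the worst case necessary.

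These bounds concern linear recurrences in the Lanczos basis, not the arithmetic complexity of arbitrary algorithms. We have not tried to optimize the constant in Lemma 2.3. Its best value, and an extension to block Lanczos matrices, remain open.
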